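# A short derivation of the efficient influence functions in $L^\infty$- and $L^2$-sensitivity analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $L^2$-sensitivity analysis of Zhang and Zhao reports a bound on an average potential outcome together with an average sensitivity value. Their central theorem gives the efficient influence functions of these two parameters. We prove it without differentiating any nuisance parameter. Convexity turns each difference quotient along a submodel into an exact inner product with the score, and one application of the Cauchy–Schwarz inequality justifies the limit. No additional regularity condition is needed. The same argument covers the sharp bound in $L^\infty$-analysis and the later version of the $L^2$-model. We also determine when the two influence functions have finite variance.

## 1 Introduction

An observational study cannot rule out unmeasured confounding, so its conclusions are often reported as bounds under a sensitivity model. The marginal sensitivity model [Tan, 2006] restricts, uniformly over units, the ratio between the observed and full data propensity scores. Its sharp bounds were found by Dorn and Guo [2022]. Zhang and Zhao [2022] proposed measuring confounding by the second moment of this ratio instead. Their one-step estimators and confidence bands for this model rest on the efficient influence functions (EIFs) in their Theorem 2, which is the subject of this article.

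The difficulty is that the optimal ratio is truncated at a threshold, defined implicitly at every covariate value. Existing derivations handle such thresholds in three ways. The first is to differentiate the threshold along a submodel and apply the chain rule, as Zhang and Zhao [2022] do; see Kennedy [2022] and Luedtke [2024] for the general calculus. The second uses a dual representation, in which the threshold has no first-order effect on the optimal value [Dorn et al., 2021; Jin et al., 2022; Jordan et al., 2022]. In $L^2$-analysis, however, the optimal value is only one linear combination of the two parameters of interest. The third starts from a candidate influence function and verifies a second-order remainder bound or Neyman orthogonality. Bücker [2026] does the former for a related sensitivity model, under bounds on the outcome density. Chen et al. [2026] justify the latter when the nuisance parameters are differentiable along the submodel.

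We instead compare two distributions directly, through secant slopes. The ingredients are classical. Linearizing an estimating equation by a secant is standard in M-estimation [Huber, 1981]. Exact identities between a parameter difference and the mean of an influence function are known for linear parameters in convex models [van der Laan, 1995]. Our bound on the secant slope is the second-moment method. The contribution is to combine these into a short, complete proof. The formulas in Theorems 1 and 2 are due to Zhang and Zhao.

Section 2 recalls the parameters. Section 3 states the results and compares the proofs; Theorems 1 and 2 are numbered as in Zhang and Zhao [2022]. All proofs are in the appendices. The proof of the main result, Theorem 2, consists of Appendices A and D.

### 1.1 Preliminary: assumption & notation

Let $O=(X,Z,Y)\sim\mathbb P$ consist of covariates, a binary treatment and a real outcome. Write
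$$e=\mathbb P\{Z=1\mid X\},\qquad Fu=\mathbb E[u\mid X,Z=1],\qquad F(A)=F1_A .$$
Thus $F$ is the operator $\mathbb E_{Y|X,1}$ of Zhang and Zhao. We suppress the argument $X$, and conditional statements hold for almost every $X$. Let $a_+=\max(a,0)$ and $a\wedge b=\min(a,b)$. The word "between" includes the endpoints, in either order.

**Assumption 1.**

(i) $\rho\le e\le 1-\rho$ for some $\rho\in(0,1/2)$.

(ii) Given $X$ and $Z=1$, the outcome has a positive density on $\mathbb R$, and $FY^2<\infty$.

(iii) The parameters under consideration exist, that is, the functions of $X$ averaged in their definitions are integrable.

Parts (i) and (ii) are contained in Assumption 1 of Zhang and Zhao [2022], and part (iii) is implicit in their statements. Part (iii) holds whenever $\mathbb EY^2<\infty$; see Appendix B.

We use their definition of the EIF [Zhang and Zhao, 2022, equation (20)]. A *path* is a family $d\mathbb P_\epsilon=(1+\epsilon s)\,d\mathbb P$, for $\epsilon$ near $0$, with $\mathbb Es=0$. Nonnegativity for both signs of $\epsilon$ forces the score $s$ to be bounded. A subscript $\epsilon$ means that a quantity is computed under $\mathbb P_\epsilon$. An integrable function $\phi(O)$ is the *uncentered EIF* of a parameter $\tau$ if $\mathbb E\phi=\tau$ and, along every path,
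$$\lim_{\epsilon\to0}\frac{\tau_\epsilon-\tau}{\epsilon}=\mathbb E[s\phi].\tag{1}$$
This determines $\phi$ almost surely, because an integrable function orthogonal to all bounded mean-zero functions is constant. When $\phi$ has finite variance, $\phi-\tau$ is the canonical gradient in the nonparametric model [van der Vaart, 1998, Section 25.3].

## 2 IPW sensitivity analysis

Both analyses express $\mathbb E[Y(1)\mid X]$ by inverse probability weighting (IPW) as $F[gY]$. The propensity score ratio $g=g(X,Y)$ is unknown, but satisfies $g\ge0$ and $Fg=1$.

### 2.1 $L^\infty$-analysis

Fix $\Gamma>1$ and put $W_\pm=(1-\Gamma^{\pm1})e+\Gamma^{\pm1}$ and $\alpha=\Gamma/(1+\Gamma)$. Let $Q$ solve $F(Y\le Q)=\alpha$, and set
$$\mu_+=F[Y1_{\{Y>Q\}}],\qquad \mu_-=F[Y1_{\{Y<Q\}}].$$
The parameter of interest is
$$\psi=\mathbb E[W_+\mu_+]+\mathbb E[W_-\mu_-].$$
Dorn and Guo [2022] showed that this is the sharp upper bound on $\mathbb E[Y(1)]$ under $W_-\le g\le W_+$. We use only its definition.

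### 2.2 $L^2$-analysis

Fix $\lambda>0$. The Lagrangian formulation is the following program over $g$ with $Fg^2<\infty$:
$$\text{minimize}\quad \tfrac12Fg^2+\lambda F[gY]\qquad\text{subject to}\quad Fg=1,\quad g\ge0.\tag{2}$$

**Proposition 1** (Zhang and Zhao, 2022, Proposition 3). Under Assumption 1(ii), there is a unique $\xi=\xi(X)$ such that
$$h=\lambda(\xi-Y)_+$$
satisfies $Fh=1$. This $h$ is the unique solution of (2).

The same program and truncated linear solution occur in the theory of monotone mean-variance preferences [Maccheroni et al., 2009]. Appendix B proves the proposition by completing a square.

Put $\nu=Fh^2$ and $\mu=F[hY]$. The average sensitivity value and the corresponding lower bound are
$$\psi_1=\mathbb E\nu,\qquad \psi_2=\mathbb E\mu .$$
As in Zhang and Zhao [2022, Appendix I.2], the outer average is over the marginal law of $X$. The form of $h$ gives
$$h^2+\lambda hY=\lambda\xi h,\qquad\text{and hence}\qquad \nu+\lambda\mu=\lambda\xi.\tag{3}$$

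## 3 Efficient influence functions

### 3.1 Influence function: $L^\infty$-analysis

**Theorem 1** (Zhang and Zhao, 2022). Under Assumption 1, $\psi$ has uncentered EIF $\phi_++\phi_-$, where
$$\phi_+=\frac{ZW_+}{e}\Big\{(1-\alpha-1_{\{Y>Q\}})Q+Y1_{\{Y>Q\}}-\mu_+\Big\}+\big[(1-\Gamma)Z+\Gamma\big]\mu_+,$$
$$\phi_-=\frac{ZW_-}{e}\Big\{(\alpha-1_{\{Y<Q\}})Q+Y1_{\{Y<Q\}}-\mu_-\Big\}+\big[(1-\Gamma^{-1})Z+\Gamma^{-1}\big]\mu_-.$$

### 3.2 Influence functions: $L^2$-analysis

Let $p=F(Y\le\xi)$, which is positive because $Fh=1$, and let $\Pi=(1-h)/p$.

**Theorem 2** (Zhang and Zhao, 2022). Under Assumption 1, for every $\lambda>0$, the parameters $\psi_1$ and $\psi_2$ have uncentered EIFs
$$\phi_1=\frac Ze\big\{2\Pi+h^2-\nu\big\}+\nu,$$
$$\phi_2=\frac Ze\big\{\Pi\,F[Y1_{\{Y\le\xi\}}]+hY-\mu\big\}+\mu .$$

In the copy of the original statement that we worked from, the coefficient of $\Pi$ in $\phi_2$ lacks the factor $Y$. The factor does appear in the bias calculation in Appendix J of that paper. It is also necessary: without it, adding a constant to $Y$ would not add the same constant to $\phi_2$.

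The proof shows that the changes in $\lambda\xi$ and $\nu$ along a path are exactly
$$F_\epsilon\Big[\frac{1-h}{\pi_\epsilon}\Big]\qquad\text{and}\qquad F_\epsilon\Big[b_\epsilon\frac{1-h}{\pi_\epsilon}+h^2-\nu\Big],$$
for two secant slopes $\pi_\epsilon\to p$ and $b_\epsilon\to2$. Both integrands have mean zero under $F$, *whatever the slopes are*. This makes the difference quotient in (1) an inner product with $s$ before any limit is taken.

Asymptotic normality requires finite variance, which is a separate matter from (1).

**Proposition 2.** Under Assumption 1, $\phi_1$ and $\phi_2$ both have finite variance if and only if $\mathbb E[Fh^4+\xi^2]<\infty$. A sufficient condition is $\mathbb EY^4<\infty$.

Assumption 1 alone does not imply this condition. For example, it fails when $Y$ is independent of $(X,Z)$ and has a $t$-distribution with three degrees of freedom. Theorem 2 still holds in that case, and by uniqueness no other pair of influence functions has finite variance.

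### 3.3 Extension: the revised $L^2$-model

The revised paper [Zhang and Zhao, 2026] replaces $g\ge0$ in (2) by $g\ge e$. Put $q=1-e$. In this subsection only, define $\xi$ by $F[\lambda(\xi-Y)_+]=q$, and define $h,\nu,\mu,p$ from $\xi$ as before. The optimal ratio is then $e+h$ [Zhang and Zhao, 2026, Proposition 1], and the parameters become
$$\tilde\psi_1=\mathbb E\,F(e+h)^2=\mathbb E[1-q^2+\nu],\qquad \tilde\psi_2=\mathbb E\,F[(e+h)Y]=\mathbb E[ZY+\mu].$$
Their EIFs are the subject of Theorem 1 of the revision. Our argument gives them in the following form.

**Theorem 3.** Suppose that Assumption 1(i)–(ii) holds and that $\nu$, $\mu$ and $ZY$ are integrable. Put
$$T=\frac1p\Big\{\frac Ze(q-h)+e-Z\Big\},\qquad S=\frac Ze(h^2-\nu)+\nu .$$
Then $\tilde\psi_1$ and $\tilde\psi_2$ have uncentered EIFs
$$\tilde\phi_1=1-q^2+S+2q(T+Z-e),\qquad \tilde\phi_2=ZY+(1-Z)\xi-(S+qT)/\lambda .$$

### 3.4 Comparison: derivatives vs. secants

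**Computation.** The proof in Zhang and Zhao [2022, Appendices C and I] first derives the influence function of a conditional mean at a fixed covariate value. It then differentiates three truncated moments by Leibniz's rule, solves for the derivative of $\xi$, and recombines the conditional and marginal terms. Here these steps are replaced by the convexity of $a_+$ and $a_+^2$ and the identity $\mathbb E_\epsilon D-\mathbb ED=\epsilon\,\mathbb E[sD]$. The score is never decomposed.

**Justification.** That calculation uses point masses $1_{\{X=x\}}/p_X(x)$, which are formal for continuous covariates. It also takes for granted that $\xi_\epsilon$ is differentiable and that differentiation commutes with averaging over $X$. The last point needs an argument, since $1/p$ can be unbounded. The present proof needs neither point masses nor differentiability of $\xi_\epsilon$. The bound $1/\pi_\epsilon\le8\nu$ settles the averaging, because $\mathbb E\nu$ is the parameter $\psi_1$ itself.

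## 4 Discussion

The proof of Theorem 2 uses the outcome density only to ensure that $F(Y=\xi)=0$. The theorem therefore also holds for bounded or discrete outcomes with no atom at the threshold. We have not revisited the sensitivity value formulation, the bias rates or the multiplier bootstrap of Zhang and Zhao [2022]. It would be interesting to see whether secant identities also shorten the bias analysis.

# Appendices

## A Background: exact difference quotients

Fix a path and take $\delta=|\epsilon|\,\|s\|_\infty\le1/3$. Then $\kappa=(1+\delta)/(1-\delta)$ is at most $2$ and tends to $1$ as $\epsilon\to0$. Bayes' formula gives $F_\epsilon u=F[(1+\epsilon s)u]/F[1+\epsilon s]$, and likewise for conditioning on $X$ alone. Hence
$$\kappa^{-1}Fu\le F_\epsilon u\le\kappa Fu\quad(u\ge0),\qquad \frac{e_\epsilon}{e},\ \frac{1-e_\epsilon}{1-e}\in[\kappa^{-1},\kappa].\tag{4}$$
In particular, $\mathbb P_\epsilon$ also satisfies Assumption 1(ii).

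**Lemma 1.** Let $m$ be an integrable function of $X$, with counterpart $m_\epsilon$ under $\mathbb P_\epsilon$. Let $\omega$ be a fixed function of $Z$, and put $W=\mathbb E[\omega\mid X]$. Suppose that along every path there are functions $R_\epsilon(O)$, dominated by an integrable function and converging almost surely to the same $R$, such that
$$\mathbb E[R_\epsilon\mid X]=0,\qquad \mathbb E_\epsilon[R_\epsilon\mid X]=m_\epsilon-m .\tag{5}$$
Then $\tau=\mathbb E[\omega m]$ has uncentered EIF $WR+\omega m$.

The hypothesis holds with $R=Zr/e$ if there are functions $r_\epsilon(X,Y)$ and $\bar r(X,Y)$ such that
$$Fr_\epsilon=0,\qquad F_\epsilon r_\epsilon=m_\epsilon-m,\qquad r_\epsilon\to r,\qquad |r_\epsilon|\le\bar r,\qquad \mathbb E\,F\bar r<\infty.\tag{6}$$

*Proof.* Put $D_\epsilon=W_\epsilon R_\epsilon+\omega m$. Conditioning on $X$ and using (5) gives $\mathbb ED_\epsilon=\tau$ and $\mathbb E_\epsilon D_\epsilon=\tau_\epsilon$. Therefore
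$$\frac{\tau_\epsilon-\tau}{\epsilon}=\mathbb E[sD_\epsilon].$$
The function $W_\epsilon$ is uniformly bounded and tends to $W$ by (4). Dominated convergence gives both (1) and $\mathbb E\phi=\tau$ for $\phi=WR+\omega m$.

Under (6), take $R_\epsilon=Zr_\epsilon/e_\epsilon$. It satisfies (5) and is dominated by $2Z\bar r/e$, whose mean is $2\,\mathbb E\,F\bar r$. ∎

## B Proof of Proposition 1

*Proof.* The map $t\mapsto\lambda F(t-Y)_+$ is finite and continuous, with limits $0$ and $\infty$ at $\mp\infty$. It is strictly increasing wherever it is positive, so it equals $1$ at a unique point $\xi$. This point is measurable in $X$, since $\{\xi\le t\}=\{\lambda F(t-Y)_+\ge1\}$.

Since $\lambda(Y-\xi)\ge-h$, every $g\ge0$ satisfies
$$\tfrac12g^2+\lambda(Y-\xi)g\ \ge\ \tfrac12(g-h)^2-\tfrac12h^2,$$
with equality for $g=h$. Apply $F$. For feasible $g$, the objective in (2) is at least $\lambda\xi-\frac12Fh^2+\frac12F(g-h)^2$, with equality for $g=h$. ∎

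We also check the claim following Assumption 1. If $\mathbb EY^2<\infty$, then $\mathbb E\,FY^2\le\mathbb EY^2/\rho<\infty$. As $h$ is $\lambda$-Lipschitz in $Y$, its conditional variance is at most $\lambda^2FY^2$, so $\nu\le1+\lambda^2FY^2$. Finally, $|\mu|\le(\nu+FY^2)/2$ and $|\mu_\pm|\le F|Y|$. The same bounds hold in Section 3.3.

## C Proof of Theorem 1

*Proof.* Let $I=1_{\{Y>Q\}}$ and $I_\epsilon=1_{\{Y>Q_\epsilon\}}$. Given $X$, the difference $I_\epsilon-I$ has one sign and vanishes unless $Y$ is between $Q$ and $Q_\epsilon$. Hence
$$F_\epsilon[Y(I_\epsilon-I)]=c_\epsilon F_\epsilon[I_\epsilon-I]=c_\epsilon F_\epsilon[1-\alpha-I]$$
for some $c_\epsilon(X)$ between $Q$ and $Q_\epsilon$. It follows that
$$r_\epsilon=c_\epsilon(1-\alpha-I)+YI-\mu_+$$
satisfies $Fr_\epsilon=0$ and $F_\epsilon r_\epsilon=\mu_{+,\epsilon}-\mu_+$. By (4), $F(Y\le Q_\epsilon)\to\alpha$. The conditional distribution function is strictly increasing, so $Q_\epsilon\to Q$ and $c_\epsilon\to Q$.

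For domination, note that $F_\epsilon(|Y|\ge|Q_\epsilon|)\ge1-\alpha$. Markov's inequality and (4) bound $|Q_\epsilon|$ and $|Q|$ by $2(1+\Gamma)F|Y|$. So $|r_\epsilon|\le|Y|+(3+2\Gamma)F|Y|$. The function $F|Y|$ is integrable because $\mu_\pm$ are, and
$$\frac{\mu_-}{\alpha}\le Q\le\frac{\mu_+}{1-\alpha},\qquad F|Y-Q|=\mu_+-\mu_-+(2\alpha-1)Q .$$

Thus (6) holds, and Lemma 1 with $\omega=(1-\Gamma)Z+\Gamma$ gives $\phi_+$ as the uncentered EIF of $\mathbb E[W_+\mu_+]$. Replacing $(1_{\{Y>Q\}},1-\alpha,\mu_+)$ by $(1_{\{Y<Q\}},\alpha,\mu_-)$ in $r_\epsilon$, and $\Gamma$ by $\Gamma^{-1}$ in $\omega$, gives $\phi_-$. ∎

## D Proof of Theorem 2

*Proof.* **Secant slopes.** Put $d=\lambda(\xi_\epsilon-\xi)$. The convex functions $a_+$ and $a_+^2$ lie above their supporting lines, so for either sign of $d$,
$$d\,1_{\{Y\le\xi\}}\le h_\epsilon-h\le d\,1_{\{Y\le\xi_\epsilon\}},\qquad 2dh\le h_\epsilon^2-h^2\le2dh_\epsilon .$$
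Applying $F_\epsilon$ and using $F_\epsilon h_\epsilon=1$ gives
$$1-F_\epsilon h=\pi_\epsilon d,\qquad \nu_\epsilon-F_\epsilon h^2=b_\epsilon d,\tag{7}$$
where $\pi_\epsilon(X)$ is between $F_\epsilon(Y\le\xi)$ and $F_\epsilon(Y\le\xi_\epsilon)$, and $b_\epsilon(X)$ is between $2F_\epsilon h$ and $2$. Where $d=0$, take $\pi_\epsilon=F_\epsilon(Y\le\xi)$ and $b_\epsilon=2$.

**Limits of the slopes.** Given $X$, the function $h\wedge h_\epsilon$ is either $h$ or $h_\epsilon$, so its $F_\epsilon$-mean is at least $1/2$ by (4). It vanishes for $Y>\xi\wedge\xi_\epsilon$. By the Cauchy–Schwarz inequality and (4),
$$\tfrac14\le\big(F_\epsilon[h\wedge h_\epsilon]\big)^2\le F_\epsilon(Y\le\xi\wedge\xi_\epsilon)\,F_\epsilon h^2\le2\pi_\epsilon\nu .\tag{8}$$
Thus $1/\pi_\epsilon\le8\nu$. By (4), $F_\epsilon h\le2$ and $F_\epsilon h\to1$, so $0\le b_\epsilon\le4$ and $b_\epsilon\to2$. Also $|d|\le8\nu|1-F_\epsilon h|\to0$. Since $F(Y=\xi)=0$, this and (4) give $\pi_\epsilon\to p$.

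**Influence functions.** With $\Pi_\epsilon=(1-h)/\pi_\epsilon$, the identities (7) read
$$\lambda\xi_\epsilon-\lambda\xi=F_\epsilon\Pi_\epsilon,\qquad \nu_\epsilon-\nu=F_\epsilon[b_\epsilon\Pi_\epsilon+h^2-\nu].$$
Both integrands have $F$-mean zero, and they converge to $\Pi$ and $2\Pi+h^2-\nu$. Both are dominated by $\bar r=32\nu(1+h)+h^2+\nu$, and $F\bar r=66\nu$ is integrable. So is $\xi$, by (3).

Lemma 1 with $\omega=1$ now shows that $\psi_1$ has uncentered EIF $\phi_1$, and that $\psi_1+\lambda\psi_2=\mathbb E[\lambda\xi]$ has uncentered EIF $Z\Pi/e+\lambda\xi$. Finally, $Fh=1$ means that $\lambda F[Y1_{\{Y\le\xi\}}]=\lambda\xi p-1$. Together with (3) and $p\Pi=1-h$, this gives
$$\phi_1+\lambda\phi_2=\frac Ze\big\{(1+\lambda\xi p)\Pi+\lambda\xi(h-1)\big\}+\lambda\xi=\frac Ze\Pi+\lambda\xi .\tag{9}$$
By linearity of (1), $\phi_2$ is the uncentered EIF of $\psi_2$. ∎

## E Proof of Proposition 2

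*Proof.* By (9), $\phi_1$ and $\phi_2$ have the same linear span as
$$\frac Ze\Pi+\lambda\xi\qquad\text{and}\qquad\frac Ze(h^2-\nu)+\nu-2\lambda\xi .$$
If $Fr=0$ and $m$ is a function of $X$, then $\mathbb E(Zr/e+m)^2=\mathbb E[Fr^2/e+m^2]$, with both sides possibly infinite. By overlap, the two EIFs therefore have finite variance exactly when
$$F\Pi^2,\qquad \xi^2,\qquad Fh^4-\nu^2,\qquad(\nu-2\lambda\xi)^2$$
are all integrable. This forces $\xi^2$, $\nu^2$ and $Fh^4$ to be integrable.

Conversely, $1=(Fh)^2\le p\nu$, and Jensen's inequality for the probability measure $h\,dF$ gives $\nu^3\le Fh^4$. Hence both $\nu^2$ and $F\Pi^2=(\nu-1)/p^2$ are at most $Fh^4$. This proves the equivalence.

For the last claim, let $Y'$ be an independent copy of $Y$ given $X$ and $Z=1$. Jensen's inequality and the Lipschitz property give
$$F(h-1)^4\le\lambda^4F(Y-Y')^4\le16\lambda^4FY^4 .$$
Moreover, $\xi=\mu+\nu/\lambda$, where $\mu^2\le(Fh^4+FY^4)/2$ and $\nu^2\le Fh^4$. ∎

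## F Proof of Theorem 3

*Proof.* Use the convexity inequalities of Appendix D, now with $Fh=q$ and $F_\epsilon h_\epsilon=q_\epsilon$. They give
$$q_\epsilon-F_\epsilon h=\pi_\epsilon d,\qquad\nu_\epsilon-F_\epsilon h^2=b_\epsilon d,$$
where $\pi_\epsilon$ is between $F_\epsilon(Y\le\xi)$ and $F_\epsilon(Y\le\xi_\epsilon)$, and $b_\epsilon$ is between $2F_\epsilon h$ and $2q_\epsilon$. By (4), $F_\epsilon[h\wedge h_\epsilon]\ge q/2\ge\rho/2$, so the argument for (8) gives $1/\pi_\epsilon\le8\nu/\rho^2$. Since $q_\epsilon$ and $F_\epsilon h$ both tend to $q$, we obtain $d\to0$, $\pi_\epsilon\to p$ and $b_\epsilon\to2q$, with $0\le b_\epsilon\le4$.

Because $\mathbb E_\epsilon[e-Z\mid X]=q_\epsilon-q$, the three functions
$$T_\epsilon=\frac1{\pi_\epsilon}\Big\{\frac Z{e_\epsilon}(q-h)+e-Z\Big\},\qquad b_\epsilon T_\epsilon+\frac Z{e_\epsilon}(h^2-\nu),\qquad(q+q_\epsilon)(e-Z)$$
satisfy (5) for $m=\lambda\xi$, $\nu$ and $q^2$, respectively. They are dominated by a constant multiple of $1+\nu+Z\nu h+Zh^2$, which is integrable. The first identity in (3) now yields $\nu+\lambda\mu=\lambda q\xi$, so $\xi$ is integrable as well.

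Lemma 1 gives the uncentered EIFs of $\mathbb E[(1-Z)\lambda\xi]$, $\mathbb E\nu$ and $\mathbb Eq^2$ as
$$qT+(1-Z)\lambda\xi,\qquad S+2qT,\qquad q^2+2q(e-Z).$$
That of $\mathbb E[ZY]$ is $ZY$, directly from (1). The theorem follows by linearity from
$$\tilde\psi_1=1-\mathbb Eq^2+\mathbb E\nu,\qquad\tilde\psi_2=\mathbb E[ZY]+\mathbb E[(1-Z)\xi]-\mathbb E\nu/\lambda .\qquad∎$$
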